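# Small Groups Do Not Make Social-Aware VR Shopping Easy: Conditionally Tight Doubly Exponential Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Social-aware VR Group-Item Configuration problem (SVGIC) of Ko et al., each of $n$ users sees $k$ distinct items in $k$ slots, and friends gain utility from seeing the same item in the same slot. Shopping groups are small, so one may hope for near-optimal solutions in time singly exponential in $n$. We rule this out under the randomized Satisfiability Hypothesis, which says that 3-SAT with $L$ clauses has no $2^{O(L^\theta)}$-time algorithm for any $\theta<1$. For every fixed $\epsilon>0$, we give a $(1+\epsilon)$-approximation in time $2^{(2+o(1))^n}$ times a polynomial. Under the hypothesis, no constant smaller than the inner 2 works for all $\epsilon$. On instances where all utility can be collected, the optimal constant for randomized algorithms drops to $3/2^{2/3}\approx1.8899$, the capacity of uniquely solvable puzzles. Under the same hypothesis, this constant is also optimal for randomized computation of the chromatic index of an $n$-vertex hypergraph.

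## 1 Introduction

A virtual store can show every member of a shopping party a different item on the same shelf. Ko et al. [9] formulated SVGIC to decide when friends should share a view and when they should follow their own tastes. They gave a 4-approximation and a hardness threshold of $32/31$.

Their hardness proofs use many users and a single slot. Their application has the opposite shape: the default experiment has 10,000 items and 50 slots, while they observe that real VR sessions rarely exceed 25 users. With one slot, dynamic programming over subsets solves an instance $I$ in time $3^n\,\mathrm{poly}(|I|)$. It is therefore natural to try to replace the factor 4 by $1+\epsilon$ at a moderate exponential cost in $n$. This paper determines that cost, assuming the Satisfiability Hypothesis.

**Example 1.** Each pair among three friends wants to discuss its own item. Everyone is interested in only two items, but two slots do not suffice for all three discussions. Slots act as colors, and the audiences of the items must be properly colored.

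Call an instance *lossless* if some configuration collects all of its utility. For $q\ge2$, let
$$\beta_q=\frac{q}{(q-1)^{1-1/q}}=2^{H(1/q)},$$
where $H$ is the binary entropy. The table gives the optimal base $a$ in running times $|I|^{O(a^n)}$ under the Satisfiability Hypothesis. The same values are optimal for approximation schemes with running time $2^{(a+o(1))^n}\mathrm{poly}(|I|)$.

| Instances | Optimal base | Algorithm |
|---|---|---|
| All | $\beta_2=2$ | deterministic |
| Lossless | $\beta_3=3/2^{2/3}$ | randomized |
| Lossless, audiences of size at most $n/q$, fixed $q\ge3$ | $\beta_q$ | deterministic |

The difficulty in the lower bounds is that a formula with $L$ clauses must be encoded with only $(1+o(1))\log_{\beta_q}L$ users. This leaves room to write down one address, whereas a constraint relates several unrelated addresses. We split each address into digits and change one digit at a time along a short path. A code of optimal rate then checks that the items meeting in a slot carry the same address.

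The contributions are as follows.

- We give an unconditional gap reduction from 3-SAT to SVGIC with at most $\log_\alpha L+O(1)$ users, for any $1<\alpha<\beta_q$. For $q\geq3$, it maps satisfiable formulas to lossless instances (Theorem 1).
- We give algorithms that match the resulting conditional lower bounds (Theorems 2 and 3). This also settles the base for the chromatic index of hypergraphs, under the same hypothesis (Corollary 2).
- We extend the lower bounds to discounted teleportation and to subgroup size limits linear in $n$ (Corollary 3).

Section 2 discusses earlier work. Section 3 defines the problem and proves the hardness results. Section 4 presents the algorithms, Section 5 treats extensions, and Section 6 concludes.

## 2 Related Work

**VR Group Shopping.** Ko et al. [9] solve SVGIC exactly by integer programming and approximately by dependent rounding. They remark that many slots may make the problem harder than their one-slot reductions show. For small groups, our results confirm this under the Satisfiability Hypothesis: the dependence on $n$ rises by a whole exponential.

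**Doubly Exponential Lower Bounds.** Under the Exponential Time Hypothesis (ETH) [8], Cygan, Pilipczuk and Pilipczuk [5] showed that Edge Clique Cover needs time doubly exponential in the number of cliques. For team formation with $d$ attributes, Lokshtanov et al. [11] achieve dependence $2^{2^{O(d)}}$ and exclude $2^{2^{d/c}}$ for $c>12$. These results fix the top exponent only up to a constant factor. A bound of that coarser kind for hypergraph edge coloring can be derived from Alon's logarithmic-size intersection representations of complements of bounded-degree graphs [1]. We determine the constant, and know of no earlier result that does so for the problems studied here.

**Complexity Assumptions.** The Satisfiability Hypothesis goes back to Stearns and Hunt [17] and is implied by the corresponding version of ETH. A recent preprint announces a refutation of the counting version of ETH [19]. A running time of $2^{o(L)}$ would not by itself contradict the hypothesis used here. Corollary 1 also states what survives if this hypothesis fails.

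**Combinatorial Tools.** The hashing argument in Lemma 2 is due to Coppersmith and Winograd [4] for $q=3$. Cohn et al. [3] recast it in terms of uniquely solvable puzzles, and Vrana and Christandl [18] obtained the rate $\beta_q$ for general $q$. We include a proof for completeness. Routing by shifting digits is familiar from short PCPs [16], and Kowalik and Socała [10] use greedily routed layers for list edge coloring. Theorem 3 uses the algebraic approach to exact matching [13].

## 3 Problem Formulation and Hardness Results

### 3.1 Problem Formulation

Let $V$ be a set of $n$ users, $\mathcal C$ a set of $m$ items, and $k\le m$ the number of slots.

**Definition 1 (Configuration).** A configuration is a map $\mathbf A:V\times[k]\to\mathcal C$ such that no user sees an item twice.

We absorb the trade-off parameter of [9] into the utilities and add up the two directions of each friendship.

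> **Problem: SVGIC.**
> **Given:** $V$, $\mathcal C$, $k$, rational preference utilities $p(u,c)\ge0$, and rational social utilities $w^c_{uv}\ge0$ on unordered pairs.
> **Find:** A configuration of maximum value. It collects $p(u,c)$ if $u$ sees $c$, and collects $w^c_{uv}$ if $u$ and $v$ see $c$ in the same slot.

The encoding length $|I|$ is at least $n+m$. Since $m\geq k$, a partial configuration can always be completed without lowering its value. Let $W$ be the sum of all utilities. The *loss* of a configuration is $W$ minus its value, so an instance is lossless if $\mathrm{OPT}=W$.

**Definition 2 (Audience).** Consider the graph on $V$ formed by the pairs with $w^c_{uv}>0$. An audience of $c$ is a component of this graph that contains an edge or a user with $p(u,c)>0$.

**Observation 1.** An instance is lossless if and only if its audiences, counted with multiplicity, can be colored with $k$ colors so that intersecting audiences get different colors.

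Indeed, a user sees $c$ at most once, so zero loss forces each audience of $c$ to see it in one slot. Conversely, the audiences of one item are disjoint, so a coloring gives a valid partial configuration.

### 3.2 Hardness Results

**Theorem 1.** Fix an integer $q\ge2$ and $1<\alpha<\beta_q$. There are $\epsilon>0$ and a deterministic polynomial-time reduction that maps a 3-CNF formula $\phi$ with $L$ clauses to a number $\Theta>0$ and an SVGIC instance such that:

1. $n\le\log_\alpha L+O(1)$ and $k\le m\le L\,\mathrm{polylog}\,L$.
2. If $\phi$ is satisfiable, then $\mathrm{OPT}\ge\Theta$. Otherwise $\mathrm{OPT}<\Theta/(1+\epsilon)$.
3. All preference utilities are zero, and $\max(q,3)$ users cover all pairs of positive utility.
4. If $q\ge3$, then $\Theta=W$, and the audiences are distinct sets of size at most $n/q$.

Let $\sigma\in[0,1]$ be the infimum of all $\theta>0$ such that 3-SAT has a bounded-error randomized algorithm with running time $2^{O(L^\theta)}$. The randomized *Satisfiability Hypothesis* (SH) states that $\sigma=1$.

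**Corollary 1.** Fix $q\ge2$ and $1<a<\beta_q^{\,\sigma}$. For some $\epsilon>0$, no bounded-error algorithm computes a $(1+\epsilon)$-approximation for SVGIC in time $|I|^{O(a^n)}$. In particular, none does so in time $2^{O(a^n)}\mathrm{poly}(|I|)$. For $q\ge3$, this holds even on lossless instances with audiences of size at most $n/q$.

*Proof.* Choose $1<\alpha<\beta_q$ with $\theta=\log_\alpha a<\sigma$, and apply Theorem 1. Then $a^n=O(L^\theta)$. Run the algorithm up to its time bound, and accept if it returns a configuration of value at least $\Theta/(1+\epsilon)$. This decides $\phi$ in time $2^{O(L^\theta\log L)}$, contradicting the definition of $\sigma$. ∎

Thus the dependence is doubly exponential whenever $\sigma>0$, and SH excludes every base below $\beta_q$. The rest of this section proves Theorem 1. Constants may depend on $q$ and $\alpha$.

### 3.3 The Source Problem and the Code

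An instance of three-dimensional matching consists of disjoint sets $X,Y,Z$ of size $N$ and triples $T\subseteq X\times Y\times Z$. The following reduction is standard (cf. [7, 15]), but we need to track its size.

**Lemma 1.** For some $\gamma>0$, a formula $\phi$ can be mapped in polynomial time to such an instance with $N\le L\,\mathrm{polylog}\,L$ and with every element in one, two or three triples. If $\phi$ is satisfiable, there is a perfect matching. Otherwise every matching has at most $(1-\gamma)N$ triples.

*Proof.* We use Dinur's quasi-linear PCP theorem [6], followed by the linear-size occurrence reduction of [14]. They give constants $\Delta,\gamma_0>0$ and, in polynomial time, a 3-CNF formula with $L'\le L\,\mathrm{polylog}\,L$ clauses and at most $\Delta$ occurrences per variable. It is satisfiable if $\phi$ is. Otherwise every assignment violates at least $\gamma_0L'$ clauses.

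For a variable with $j$ occurrences, create *tips* $x_i,\bar x_i$, *inner elements* $y_i,z_i$, and triples $(x_i,y_i,z_i)$ and $(\bar x_i,y_{i+1},z_i)$, for $i\in\mathbb Z_j$. A matching covering these inner elements uses all triples of one kind. Interpret the second kind, which leaves the tips $x_i$ free, as *true*.

For a clause $C$, create inner elements $y_C,z_C$. For each occurrence in $C$, add $(x_i,y_C,z_C)$ if it is positive and $(\bar x_i,y_C,z_C)$ if it is negative. Finally, take three copies of the construction with the coordinates cyclically rotated. For each tip, add the triple consisting of its three copies.

Then $N\le14L'$, and the degree bounds hold. A satisfying assignment, used in all three copies, covers all inner elements, and the added triples cover the remaining tips. Conversely, a matching of size $N-j$ misses $3j$ elements. So at most $3j$ variables and clauses of the first copy have an uncovered inner element, and we obtain an assignment violating at most $3j\Delta$ clauses. Take $\gamma=\gamma_0/(42\Delta)$. ∎

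By taking disjoint copies, we may assume that $N$ exceeds any given constant.

**Definition 3 (Split code).** A $q$-split code of size $B$, length $b$ and distance $\delta$ is a list of ordered partitions $(S_i^1,\dots,S_i^q)$, $i\in[B]$, of $[b]$ into equal parts with the following property. Unless $i_1=\dots=i_q$, at least $\delta b$ points lie in two or more of $S^1_{i_1},\dots,S^q_{i_q}$.

**Lemma 2.** Let $1<\alpha'<\beta_q$. There is $\delta\in(0,1]$ such that, for every $B\ge2$, a $q$-split code of size $B$, distance $\delta$ and length $b=\log_{\alpha'}B+O(1)$ can be built in time $\mathrm{poly}(B)$.

*Proof.* We first find codes of length $ql$ and size $\beta_q^{ql-o(l)}$ in which every mixed choice of parts overlaps in at least one point. Let $\Omega$ be the set of ordered partitions $P=(P^1,\dots,P^q)$ of $[ql]$ into equal parts. Then $|\Omega|=q^{ql-o(l)}$. For $q=2$, take all of $\Omega$.

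For $q\ge3$, put $R=2q^q(q-1)^{(q-1)l/(q-2)}$ and choose a prime $\pi\in(R,2R]$. Behrend's construction [2] gives a set $\Lambda\subseteq\mathbb Z_\pi$ of size $\pi^{1-o(1)}$ in which $z_1+\dots+z_{q-1}=(q-1)z_q$ implies $z_1=\dots=z_q$. Choose $\omega:[ql]\to\mathbb Z_\pi$ and $\theta_1,\dots,\theta_{q-1}\in\mathbb Z_\pi$ uniformly and independently. Writing $\omega(S)=\sum_{v\in S}\omega(v)$, define
$$\psi_r(S)=\theta_r+\omega(S)\quad(r<q),\qquad \psi_q(S)=\frac{\theta_1+\dots+\theta_{q-1}+\omega([ql]\setminus S)}{q-1}.$$
Call $P$ *alive* if all values $\psi_r(P^r)$ lie in $\Lambda$. These values satisfy the equation above, so they are then equal. For every fixed $\omega$, the probability that $P$ is alive is $|\Lambda|/\pi^{q-1}$. In particular, this event is independent of $\omega$.

Call $P'\ne P$ a *neighbor* of $P$ if $P'^r=P^r$ for some $r$. If both are alive, then $\omega(P^r)=\omega(P'^r)$ for all $r$. Form a graph on $[q]$ by joining $r$ and $r'$ whenever $P^r\cap P'^{r'}\ne\emptyset$, and let $q_1,q_2,\dots$ be its component sizes. All of them are at most $q-1$, and one is at least 2.

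A combination $\sum_r c_r(\mathbf 1_{P^r}-\mathbf 1_{P'^r})$ vanishes exactly when $c$ is constant on components. Hence the equations on $\omega$ have rank $\sum_i(q_i-1)$. For given components, there are at most $\prod_i q_i^{q_il}$ choices of $P'$. Since $t^{t/(t-1)}$ increases for $t\ge2$,
$$\prod_i q_i^{q_il}\,\pi^{-(q_i-1)}\le\frac1{2q^q}.$$
There are at most $q^q$ choices of components. So, given that $P$ is alive, it has an alive neighbor with probability at most $1/2$.

Keep the alive partitions that have no alive neighbor. For some outcome, their number is at least
$$\frac{|\Omega||\Lambda|}{2\pi^{q-1}}=\beta_q^{ql-o(l)}.$$
Suppose that parts $P_1^1,\dots,P_q^q$ of kept partitions are pairwise disjoint. They form an alive partition that shares a part with every $P_r$, and therefore equals every $P_r$. This is the required property.

Now fix one such code, of length $b_0$ and size $Q>\alpha'^{\,b_0}$, and let $b_1=\lceil(\log_{\alpha'}B)/b_0\rceil$. For a small constant $\rho>0$, greedy selection finds at least
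$$\big(Q^{1-\rho}2^{-H(\rho)}\big)^{b_1}\ge B$$
words in $[Q]^{b_1}$ with pairwise Hamming distance above $\rho b_1$. This takes time $Q^{O(b_1)}=\mathrm{poly}(B)$. Replace each letter by its partition, on a separate set of $b_0$ points. The result has length $b_0b_1$ and distance $\delta=\rho/b_0$. ∎

### 3.4 Wires and Addresses

Fix $\alpha'\in(\alpha,\beta_q)$ and an integer $d\ge2$ with $(1+2/d)\log_{\alpha'}\alpha<1$.

**The network.** For each triple $\tau=(x,y,z)$, create two paths, called *wires*. The wire of *role* 1 runs from $x$ to $y$, and the wire of role 2 runs from $x$ to $z$. Each has $d$ new internal nodes, called *relays*. Elements of $Y\cup Z$ are *targets*.

The nodes along a wire have *levels* $0,\dots,d+1$. Its edges are *links*, and the link at $x$ is its *first link*. Links, relays and targets inherit the role of their wires. Give each triple an *index* in $\{1,2,3\}$, with distinct indices for triples containing the same $x$.

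A target lying in $j$ triples has *quota* $j-1$. Every other node has quota 1. For each $r\in\{1,2\}$,
$$\#\{\text{links of role }r\}=|T|(d+1)=\text{total quota of }X\text{ and the nodes of role }r.\tag{1}$$

An *assignment* gives some of the links each to one of its ends. A node $x\in X$ is *served* if it receives both first links of some triple. Any other node is served if it receives at least its quota of links.

**Lemma 3.** If $\phi$ is satisfiable, there is a *perfect assignment*: all links are assigned, each $x\in X$ receives exactly the two first links of one triple, and every other node receives exactly its quota. Otherwise every assignment leaves at least $\gamma N/3$ nodes unserved.

*Proof.* Given a perfect matching, assign the links of matched triples to their lower-level ends and all other links to their higher-level ends.

Conversely, suppose that $F$ nodes are unserved. For each served $x$, choose a triple that serves it, and discard this triple if one of its wires contains an unserved node. At least $N-3F$ triples remain. On a wire of a remaining triple, the first link goes to $x$, so the first relay must receive the second link. By induction, the last link goes to the last relay. A served target misses at most one of its links, so it lies in at most one remaining triple. Hence these triples form a matching, and $N-3F\le(1-\gamma)N$. ∎

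**Addresses.** Let $B=\lceil N^{1/d}\rceil$ and fix an injection $f:X\to[B]^d$. Given $g:Y\cup Z\to[B]^d$, a wire from $x$ to a target $y$ carries the word $f(x)g(y)\in[B]^{2d}$. Put
$$I_0=\{1,\dots,d\},\qquad I_t=\{t,\dots,t+d-1\}\quad(1\le t\le d+1).$$
The *window* of a node of level $t$ is the restriction of this word to $I_t$. It equals $f(x)$ at $x$ and $g(y)$ at $y$, so it does not depend on the wire chosen.

**Lemma 4.** In polynomial time, one can choose $g$ so that at each level at most $20d$ nodes share a window.

*Proof.* At levels 0 and 1, at most six wires share a window. Process the targets one at a time. Call a word *full* at level $t$ if at least $19d$ processed wires have it as their window at that level.

Consider a wire from $x$ to the current target $y$ and a level $2\le t\le d+1$. Its window consists of the last $d-t+1$ digits of $f(x)$ and the first $t-1$ digits of $g(y)$. At most $6B^{t-1}$ wires start at an element with this suffix. So a uniformly random $g(y)$ produces a full word with probability at most $6/(19d)$.

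There are at most three wires and $d$ levels to consider. Hence some value of $g(y)$ avoids all full words, and we find it by trying all $B^d=O(N)$ values. No word is ever used by more than $19d+2\le20d$ wires at one level. ∎

Give all nodes of $X$ the *label* 0. Label every other node by its level, its role and a number in $[20d]$, so that the label and the window together determine the node. There are $O(1)$ labels.

**Users.** Take the code of Lemma 2. Create $d+2$ *blocks* of $b$ users, each block a copy of $[b]$. Each reduction adds $O(1)$ *control users*. Therefore
$$n=(d+2)b+O(1)\le(1+2/d)\log_{\alpha'}N+O(1)\le\log_\alpha L+O(1).\tag{2}$$
Block users have *mass* $1/b$, and control users have mass 1.

Position $i$ of a word is stored in block $i\bmod(d+2)$. The *window blocks* of a node $\nu$ of level $t$ are the blocks storing $I_t$. For $r\in[q]$, let $D^r(\nu)$ consist of the set $S_j^r$ in each window block, where $j$ is the digit of $\nu$ stored there.

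For a link $e$ of role $r$ with ends $\nu,\nu'$, put $D(e)=D^r(\nu)\cup D^r(\nu')$. The two windows come from one word and span at most $d+1$ consecutive positions. This gives the first property below, and Definition 3 gives the second.

- **(D1)** On the window blocks of either end $\nu$, the set $D(e)$ agrees with $D^r(\nu)$. If $e$ is a first link at $x$, then $D(e)=D^r(x)$.
- **(D2)** Let $\nu_1,\dots,\nu_q$ have the same label. If the users lying in two or more of $D^1(\nu_1),\dots,D^q(\nu_q)$ have mass below $\delta$, then $\nu_1=\dots=\nu_q$.

**Stars.** A *star* of item $c$ consists of a set $K$ of users containing at least two control users, one of which is its *center* $h$. For each $v\in K\setminus\{h\}$, it sets $w^c_{hv}$ to the mass of $v$. Utilities not specified below are zero.

In a configuration, a star is *sound* if less than $\delta/q$ of its utility is uncollected. Its center then sees $c$ in a unique slot, which the star is said to *occupy*. The members of $K$ not seeing $c$ in this slot have mass below $\delta/q$, so none of them is a control user. Since a user sees only one item per slot, we obtain:

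- **(S)** If at most $q$ sound stars of distinct items occupy one slot, then the users lying in two or more of them have mass below $\delta$. In particular, no two of these stars share a control user.

### 3.5 Proof of Theorem 1 for $q=2$

Here links become slots, and nodes become items that compete for them.

**Construction.** The control users are hubs $h_0,h_1,h_2$, selectors $o_1,o_2,o_3$, and a user $u_{\ell,r}$ for each label $\ell$ and each $r\in\{1,2\}$. For a node $\nu$ with label $\ell$, put
$$K^r(\nu)=\{h_r,u_{\ell,r}\}\cup D^r(\nu).$$
For a first link $e$ of a triple of index $j$, let $J(e)=\{o_j\}$ if $e$ has role 1, and let $J(e)$ consist of the other two selectors if $e$ has role 2. For all other links, let $J(e)=\emptyset$. The *hole* of a link $e$ of role $r$ with ends $\nu,\nu'$ is
$$H_e=K^r(\nu)\cup K^r(\nu')\cup J(e).$$

Let $k$ be the number of links, and create the following items.

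1. Each link $e$ has an item with a star on $V\setminus H_e$, centered at $h_0$. This star is the *anchor* of $e$.
2. Each relay or target $\nu$ of role $r$ has as many items as its quota. Each has a *key star* on $K^r(\nu)$, centered at $h_r$.
3. Each $x\in X$ has one item $c_x$ with two key stars, on the disjoint sets $K^1(x)$ and $K^2(x)$, centered at $h_1$ and $h_2$. It also has six *extra edges* $h_ro_j$, for $r\in\{1,2\}$ and $j\in[3]$, each of utility $\kappa=\delta/8$.

Set $\Theta=W-3\kappa N$.

**Satisfiable formulas.** Take a perfect assignment and use one slot for each link $e$. In this slot, show the item of $e$ to $V\setminus H_e$. Let $r$ be the role of $e$. If $e$ is assigned to a relay or target $\nu$, show a not yet used item of $\nu$ to $K^r(\nu)$. If it is assigned to $x\in X$, show $c_x$ to $K^r(x)\cup J(e)$.

The two links of $x$ belong to one triple, so their sets $J(e)$ partition the selectors. Hence nobody sees $c_x$ twice. All star utility is collected, together with three extra edges for each $x$. The value is at least $\Theta$.

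**Unsatisfiable formulas.** Fix a configuration. Let $U$ be the number of unsound stars, and let $U'$ be the number of items $c_x$ that collect at most two extra edges. Call a slot *good* if a sound anchor occupies it. There are $k$ anchors, and sound anchors occupy distinct slots. So at most $U$ slots are not good.

We first bound the loss. Every anchor contains $h_1$ or $h_2$, so these two users cannot both see an item $c_x$ in a good slot. Thus they see $c_x$ together for at most $U$ elements $x$. For every other $x$, each selector collects at most one of its two extra edges. An unsound star loses at least $\delta/2=4\kappa$. Therefore
$$\text{loss}\ge4\kappa U+3\kappa(N-U)+\kappa U'=3\kappa N+\kappa(U+U').\tag{3}$$

We next extract an assignment. Suppose that a sound key star on $K^r(\nu)$ shares a slot with the sound anchor of $e$. By (S), its control users lie in $H_e$. So $e$ has role $r$ and has an end $\nu'$ with the label of $\nu$. By (D1), the anchor contains $D^{3-r}(\nu')$. Now (S) and (D2) give $\nu=\nu'$. Assign $e$ to $\nu$. Sound stars with the same center occupy different slots, so no link is assigned twice.

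A slot holds at most two sound key stars. Hence all but at most $3U$ key stars are sound and occupy good slots. A relay or target is served if all its key stars have this property.

Suppose that both key stars of $x$ have this property and that $c_x$ collects at least three extra edges. Then $x$ receives first links $e_1,e_2$ of roles 1 and 2, whose anchors occupy different slots. Each selector must see $c_x$ in one of these slots, so it lies outside the corresponding anchor. Thus $J(e_1)\cup J(e_2)$ contains all three selectors. This forces the indices of the two triples to agree, so $x$ is served.

At most $3U+U'$ nodes are therefore unserved. Lemma 3 gives $U+U'\ge\gamma N/9$, and (3) gives
$$\mathrm{OPT}\le\Theta-\kappa\gamma N/9.$$
There are $O(N)$ items, each of total utility $O(1)$. So $\Theta=O(N)$, and the relative gap is a positive constant. Together with (2), this proves the case $q=2$. ∎

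### 3.6 Proof of Theorem 1 for $q\ge3$

Here nodes become slots, and each slot must be filled by $q$ items.

**Construction.** We create two kinds of *pieces*, each with a role in $[q]$ and a set of block users.

1. Each link $e$ is a piece, with its own role and block users $D(e)$.
2. Each node $\nu$ has as many *copies* as its quota. For each copy and each $r\in[q]$ that is not the role of a link at $\nu$, there is a *frame* of role $r$ with block users $D^r(\nu)$.

Let $k$ be the total quota. By (1), there are exactly $k$ pieces of each role. All pieces of role 3 are frames.

The *type* of a frame consists of its role, its node's label and its copy number. The type of a link consists of its role, the labels of its ends and the index of its triple. There are $O(1)$ types. Two types of different roles are *compatible* in exactly the following cases:

- both are frames with the same label;
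- one is a frame, and the other is a link with an end of the frame's label;
- both are first links with the same index.

The control users are hubs $h_1,\dots,h_q$, one user for each type, and one user for each incompatible pair of types of different roles. Each piece becomes an item with a single star, centered at the hub of its role. The star contains this hub, the block users of the piece, the user of its type, and the users of all incompatible pairs involving its type. Set $\Theta=W$.

The audiences are the user sets of the stars. Each has at most $(d+1)b/q+O(1)$ users. This is at most $n/q$ for large $N$, because $n\ge(d+2)b$. The audiences are distinct, since the type and the block users determine the piece.

**Satisfiable formulas.** Take a perfect assignment and use one slot for each copy of a node $\nu$. Place the frames of this copy in the slot. Add one of the links assigned to $\nu$, a different one for each copy, or both assigned links if $\nu\in X$. Every piece is placed exactly once.

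The pieces in a slot have distinct roles and compatible types, so they share no control user. By (D1), they use different parts of the same partition in each window block of $\nu$, and at most one of them has users in other blocks. Thus they are disjoint, and the instance is lossless.

**Unsatisfiable formulas.** Fix a configuration with $U$ unsound stars. Each role has $k$ pieces, and its sound pieces occupy distinct slots. So all but at most $U$ slots are *complete*, meaning that they hold a sound piece of every role.

Consider a complete slot, and let its piece of role 3 be a frame of $\nu$. By (S), the $q$ types are pairwise compatible. So the piece of role $r$ is a frame of, or a link at, a node $\nu_r$ with the label of $\nu$. It contains $D^r(\nu_r)$, and hence (S) and (D2) give $\nu_r=\nu$ for all $r$.

The roles for which $\nu$ has no frames are therefore filled by links at $\nu$. Assign these links to $\nu$. If $\nu\in X$, the two links have the same index and so belong to one triple. Each link occupies only one slot, so this defines an assignment.

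A node is served if all its frames of role 3 are sound and occupy complete slots. At most $U$ frames of role 3 fail this condition. Lemma 3 gives $U\ge\gamma N/3$, so the loss is at least $\delta\gamma N/(3q)$. Again $m=O(N)$ and $W=O(N)$, which completes the proof of Theorem 1. ∎

## 4 Algorithm Design

### 4.1 General Instances

**Theorem 2.** SVGIC can be solved exactly in time $(k+1)^{O(2^n)}\mathrm{poly}(|I|)$. For $0<\epsilon\le1$, it can be approximated within $1+\epsilon$ in time $(2^n/\epsilon)^{O(2^n)}\mathrm{poly}(|I|)$. Both algorithms are deterministic.

*Proof.* A *pattern* is a family of disjoint nonempty subsets of $V$. There are at most $(n+1)^n$ patterns. For an item $c$ and a pattern $P$, put
$$v_c(P)=\sum_{S\in P}\Big(\sum_{u\in S}p(u,c)+\sum_{\{u,v\}\subseteq S}w^c_{uv}\Big).$$
Then $\mathrm{OPT}$ is the maximum of $\sum_cv_c(P_c)$ over patterns $P_c$ for the items and $Q_s$ for the slots, subject to
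$$|\{c:S\in P_c\}|\le|\{s:S\in Q_s\}|\qquad(\emptyset\ne S\subseteq V).\tag{4}$$
Indeed, the subgroups of a configuration give such patterns. Conversely, given (4), send the occurrences of each $S$ in item patterns to distinct slots whose patterns contain $S$. This gives a valid partial configuration of at least the stated value.

Both sides of (4) are vectors in $\{0,\dots,k\}^{2^n-1}$. One dynamic program, over the items, finds the best value for each left side. Another, over the slots, finds all attainable right sides. Comparing the two tables gives the exact algorithm.

For the approximation, use this algorithm if $k\le2^n/\epsilon$. Otherwise, maximize $\sum_{c,P}v_c(P)y_{c,P}$ over $y,z\ge0$ subject to
$$\sum_Py_{c,P}=1\ \ (c\in\mathcal C),\qquad \sum_Qz_Q=k,\qquad \sum_c\sum_{P\ni S}y_{c,P}\le\sum_{Q\ni S}z_Q\ \ (S\ne\emptyset).$$
This takes time $2^{O(n\log n)}\mathrm{poly}(|I|)$. A basic optimal solution has at most $m+2^n$ nonzero variables, and every item accounts for at least one. So the number of fractional items plus the number of nonzero $z_Q$ is at most $2^n$.

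Open $\lceil z_Q\rceil$ slots with pattern $Q$, and place the integral items as above. Show each fractional item to everyone in a new slot of its own, which collects all of its utility. This uses at most $k+2^n$ slots and has value at least $\mathrm{OPT}$. The value is additive over slots, so the best $k$ slots retain a fraction at least $k/(k+2^n)\ge1/(1+\epsilon)$. ∎

### 4.2 Lossless Instances

At most two audiences larger than $n/3$ fit in one slot. Large audiences can therefore be handled by matching, and only the small ones need to be counted.

**Theorem 3.** A bounded-error randomized algorithm finds a configuration of zero loss, or reports that none exists, in time $(k+1)^{O(\beta_3^n)}\mathrm{poly}(|I|)$. If all audiences have size at most $n/q$ for a fixed $q\ge3$, a deterministic algorithm does so in time $(k+1)^{O(\beta_q^n)}\mathrm{poly}(|I|)$. On lossless instances, a $(1+\epsilon)$-approximation, for $0<\epsilon\le1$, can be found within the same bounds with $k+1$ replaced by $2^n/\epsilon$.

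*Proof.* We solve the coloring problem of Observation 1. Reject if some user lies in more than $k$ audiences. There are at most $2^{H(1/q)n}=\beta_q^n$ sets of size at most $n/q$. If all audiences are this small, dynamic programming over their multiplicity vectors, removing one pattern per color, gives the deterministic bound. The factor $(n+1)^n$ is absorbed by $2^{O(\beta_q^n)}$.

In general, call an audience *large* if it has more than $n/3$ users. Reject if there are more than $2k$ large audiences. Otherwise pad their list with empty sets to obtain $A_1,\dots,A_{2k}$. Let $\mathcal S$ be the family of distinct small audiences, and let $\mu_S$ be the multiplicity of $S\in\mathcal S$.

For $i<j$, put $R_{ij}=0$ if $A_i\cap A_j\ne\emptyset$. Otherwise put
$$R_{ij}=\sum_P\prod_{S\in P}x_S,$$
where $P$ ranges over the patterns $P\subseteq\mathcal S$ whose sets avoid $A_i\cup A_j$, including the empty pattern. Form the skew-symmetric matrix with entries $\xi_{ij}R_{ij}$ above the diagonal, where the $\xi_{ij}$ are further variables. In its Pfaffian, the coefficient of $\prod_Sx_S^{\mu_S}$ is
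$$\sum_{\mathcal M}\pm N_{\mathcal M}\prod_{ij\in\mathcal M}\xi_{ij}.$$
Here $\mathcal M$ ranges over the perfect matchings of $[2k]$. The integer $N_{\mathcal M}$ counts the ways to complete its $k$ pairs to valid color classes that use each $S$ exactly $\mu_S$ times. Distinct matchings give distinct monomials. So this polynomial of degree $k$ is nonzero exactly when a coloring exists.

Substitute independent uniform values from $[3k]$ for the $\xi_{ij}$. By the Schwartz–Zippel lemma, a nonzero polynomial stays nonzero with probability at least $2/3$. The Pfaffian has degree at most $k$ in each $x_S$, so the coefficient can be interpolated from its values on $\{0,\dots,k\}^{\mathcal S}$. Each value is the Pfaffian of an integer matrix with entries of polynomial bit length, and is computable in polynomial time [12]. Since $|\mathcal S|\le\beta_3^n$, the time bound follows.

To find a coloring, try every pattern of audiences as the first color class, test the remainder with $k-1$ colors, and continue with a successful choice. Repeating each test polynomially many times keeps the total error small.

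For the approximation, use these algorithms when $k\le2^n/\epsilon$ and the linear program of Theorem 2 otherwise. ∎

**Corollary 2.** The chromatic index of an $n$-vertex hypergraph without repeated edges can be computed in randomized time $2^{O(n\beta_3^n)}$. Under SH, it cannot be computed in time $2^{O(a^n)}$ for any $a<\beta_3=3/2^{2/3}$. For edges of size at most $n/q$, with $q\ge3$ fixed, both statements hold with $\beta_q$.

*Proof.* The coloring algorithms above apply to any hypergraph, and only $k\le2^n$ needs to be tried. By Theorem 1 and Observation 1, satisfiability reduces to coloring distinct sets of size at most $n/q$. The lower bound then follows as in Corollary 1. ∎

## 5 Extensions for Practical Scenarios

**A. Teleportation and Subgroup Size.** In the variant SVGIC-ST of [9], friends who see an item in different slots collect a fraction $d_{\rm tel}$ of its social utility. In addition, at most $M$ users may see the same item in the same slot.

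**Corollary 3.** Fix a rational $d_{\rm tel}\in[0,1)$. The lower bound of Corollary 1 holds for SVGIC-ST with $M=n$ when $q=2$, and with $M=\lfloor n/q\rfloor$ when $q\ge3$.

*Proof.* The new loss of any configuration is at least $1-d_{\rm tel}$ times its old loss. Equality holds for the configurations built from satisfiable formulas. For $q=2$, both ends of every uncollected extra edge see its item, and for $q\ge3$ the loss is zero. Thus the additive gap shrinks only by the factor $1-d_{\rm tel}$.

For $q\ge3$, the constructed subgroups have size at most $M$. Add $nk$ items of zero utility, and fill each empty position with a different one. ∎

**B. Free Teleportation.** If $d_{\rm tel}=1$ and there is no size limit, only the set of viewers of each item matters. Dynamic programming over the number of items given to each user then takes time $(2k+2)^n\mathrm{poly}(|I|)$. The second exponential therefore comes from aligning items across slots, and any fixed teleportation discount brings it back.

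**C. Fixed Accuracy.** In Corollary 1 for $q=2$ under SH, $\epsilon$ must depend on $a$. To see this, run the approximation of Theorem 2 on every set of $n'=\lceil\rho n\rceil$ users. By averaging, one such set retains a fraction at least $n'(n'-1)/(n(n-1))=\rho^2-o(1)$ of the optimum. For any fixed $\epsilon$, a constant $\rho<1$ close enough to 1 thus gives a $(1+\epsilon)$-approximation in time $2^{(2^\rho+o(1))^n}\mathrm{poly}(|I|)$.

## 6 Conclusion

For small groups, the factor 4 of Ko et al. can be improved to $1+\epsilon$, but under the Satisfiability Hypothesis the cost is doubly exponential in the group size. The optimal base is 2 in general and $3/2^{2/3}$ for randomized algorithms on lossless instances, even when three users cover all friendships. The bounds are asymptotic, and the reductions have a small gap and a large constant number of control users. The best approximation ratio achievable in time $2^{O(n)}\mathrm{poly}(|I|)$ remains open.
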